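# Hardness of a Priori Voting Power with Delegations – A Parity Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colley, Delemazure and Gilbert showed that their Penrose-Banzhaf measure for liquid democracy is #P-hard to compute, even with linearly bounded weights. We give a short proof that uses neither gadgets nor interpolation. On a bipartite delegation network, the parity of the number of supporters reveals the number of perfect matchings, which is therefore a rescaled alternating sum of voting powers. This gives #P-hardness under Turing reductions with all weights equal to one, provided that every voter who can delegate does so with positive probability. With weights one and two on acyclic networks, the argument needs a positive delegation probability at only one out-degree $d\ge 2$. For all other delegation probabilities, the measure is computable in pseudo-polynomial time. Throughout, delegation probabilities are rational, efficiently computable functions of the out-degree.

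## 1 Introduction

The a priori power of a voter is the influence that they owe to the voting procedure alone. The Penrose-Banzhaf measure expresses it as the probability that the voter decides the outcome when everyone else votes by tossing a fair coin [Penrose, 1946; Banzhaf, 1965]. In weighted voting games, this probability is #P-hard to compute [Prasad and Kelly, 1990]. However, the difficulty comes from large weights, as dynamic programming finds it in pseudo-polynomial time [Matsui and Matsui, 2000].

Colley, Delemazure and Gilbert [2023] extended the measure to Liquid Democracy (LD), where voters may also delegate along the arcs of a social network. Their Theorem 2 states that the extended measure is #P-hard under Turing reductions, even if the weights are at most linear in the number of voters. Thus, delegations are a source of hardness in their own right. This paper gives an elementary explanation of why.

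**Our contribution.** We turn a bipartite graph into an election by directing its edges from one side to the other and adding one isolated voter. If the delegations form a perfect matching, the number of supporters in the graph is even. Otherwise, it is as likely to be even as odd. The power of the isolated voter under the different quotas gives the distribution of this number, and hence the number of perfect matchings.

This is the whole reduction (Theorem 1). It applies when all voters with an out-neighbour delegate with positive probability, and it strengthens the original statement to unit weights and bipartite networks. Under the same assumption, we can also fix the rule to be simple majority (Proposition 1). Last, we show that nothing is lost in generality. With weights in $\{1,2\}$, the argument works whenever voters of some out-degree $d\ge2$ delegate with positive probability (Theorem 2), and the remaining case has a pseudo-polynomial algorithm (Proposition 2).

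### Related Work

**Voting power and delegations.** Zhang and Grossi [2021] define a Banzhaf-type index for a given delegation graph. Grossi et al. [2026] instead measure power by expected voting weight, which can be computed efficiently. We consider only the a priori measure of Colley et al. [2023]. Our isolated voter, who is critical exactly when the others reach a prescribed total, is a standard device from hardness proofs for ordinary weighted voting games (see Prasad and Kelly [1990]).

**Counting matchings.** The only external result that we use is the hardness of counting perfect matchings [Valiant, 1979a]. Counting matchings has served before to show that election probabilities are hard to compute [Conitzer and Sandholm, 2003; Imber and Kimelfeld, 2021]. The cancellation in our proof is also known: it underlies the formulas of Ryser [1963] and Glynn [2010] for the permanent. In fact, our Equation (1) is Glynn's formula, in the probabilistic form used by Aaronson and Hance [2012], read as a statement about an election. We prove it directly. What we add is the observation that random delegations realise this formula, and that voting power gives access to its value.

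**The earlier proof.** The closest work is that of Colley et al. [2023], whose proof is the only earlier one that we know of. Following an idea of Chen et al. [2010], they reduce from counting simple $s$–$t$ paths [Valiant, 1979b]. They build a family of networks, each padded with dummy voters to equalise the positive out-degrees. They make $s$ a dictator, and add a second heavy voter to decide the election when the vote of $s$ is lost in a cycle. They then separate the paths by length by inverting a Vandermonde matrix, which requires the networks to have distinct arc probabilities. Our proof of Theorem 1 uses a single network, and has no padding, heavy voters, cycles or linear system.

## 2 Model

We recall the model of Colley et al. [2023]. A set $V$ of voters decides on a binary proposal. The voters are the vertices of a digraph $G=(V,E)$, and $\mathtt{NB}_{out}(i)$ denotes the set of out-neighbours of voter $i$.

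**Definition 1.** A *$G$-delegation partition* $D$ gives each voter $i$ an action $D(i)\in\{-1,1\}\cup\mathtt{NB}_{out}(i)$: voting against, voting in favour, or delegating to an out-neighbour. The *final vote* $T_D(i)$ is the direct vote reached by following the delegations from $i$. If they run into a cycle, then $i$ abstains and $T_D(i)=0$.

Given final votes $T$, we write $T^+$ and $T^-$ for the sets of voters with final vote $1$ and $-1$. We call the members of $T^+$ *supporters*. Nobody abstains when $G$ is acyclic.

**Weighted voting games.** A Weighted Voting Game (WVG) $W$ consists of positive integer weights $w(i)$ and a rational quota $q\in(1/2,1]$. Writing $w(S)=\sum_{i\in S}w(i)$, we set $W(T)=1$ (acceptance) if $w(T^+)>q\cdot w(T^+\cup T^-)$, and $W(T)=-1$ otherwise.

### 2.1 Modelling a priori voting power

Under the *individual uniformity assumption*, the voters act independently. A voter of out-degree $d$ delegates with probability $p(d)$, to a uniformly chosen out-neighbour, and otherwise votes by tossing a fair coin. Here $p$ is a fixed function with $p(0)=0$. So that exact computation makes sense, we assume throughout that $p(d)$ is rational and computable in time polynomial in $d$. The *global uniformity assumption*, which makes all $G$-delegation partitions equally likely, is the case $p(d)=d/(d+2)$.

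**Definition 2** (LD Penrose-Banzhaf measure). Let $D_i^+$ and $D_i^-$ be obtained from the random partition $D$ by setting the action of $i$ to $1$ and $-1$, respectively. The measure of voter $i$ is
$$\mathcal M^{ld}_i(W,G)=\mathbb E\left[\frac{W(T_{D_i^+})-W(T_{D_i^-})}{2}\right].$$

Voter $i$ is *critical* if the proposal is accepted under $D_i^+$ and rejected under $D_i^-$. As WVGs are monotone, the fraction above is the indicator of this event. Hence, $\mathcal M_i^{ld}(W,G)$ is the probability that $i$ is critical.

## 3 Hardness of computation

We reduce from the following problem, which is #P-hard under Turing reductions [Valiant, 1979a]: given a bipartite graph $H$ with sides $A$ and $B$ of equal size $m\geq 1$, compute its number $\mathrm{pm}(H)$ of perfect matchings. We may assume that each $a\in A$ has degree $d_a\ge1$, since otherwise $\mathrm{pm}(H)=0$.

**Theorem 1.** *Suppose that $p(d)>0$ for all $d\ge1$, as under global uniformity. Then computing the LD Penrose-Banzhaf measure of a voter in a WVG is #P-hard under Turing reductions, even when all weights equal $1$ and $G$ is bipartite with all arcs directed from one side to the other.*

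*Proof.* Obtain $G$ from $H$ by directing every edge from $A$ to $B$ and adding an isolated voter $z$. Give every voter weight $1$, and let $Y$ be the number of supporters in $A\cup B$.

*Step 1: the parity of $Y$ counts perfect matchings.* Condition on the actions of the voters in $A$. The votes in $B$ remain independent fair coins.

- If some $b\in B$ receives no delegation, then reversing the vote of $b$ changes $Y$ by exactly one. So $(-1)^Y$ has conditional mean $0$.
- Otherwise, as $|A|=|B|$, the delegations form a perfect matching of $H$. Matched voters have the same final vote, so $(-1)^Y=1$.

Each perfect matching arises with the same probability $c=\prod_{a\in A}p(d_a)/d_a>0$. Hence,
$$\mathbb E\big[(-1)^Y\big]=c\cdot\mathrm{pm}(H).\tag{1}$$

*Step 2: the power of $z$ gives the distribution of $Y$.* For $m\le k\le 2m$, let $W_k$ be the WVG with quota $(k+\frac23)/(2m+1)\in(\frac12,1)$. Nobody abstains, so $W_k$ accepts exactly when the supporters have total weight at least $k+1$. Thus, $z$ is critical exactly when $Y=k$, and $\mathcal M_z^{ld}(W_k,G)=\mathbb P(Y=k)$. Moreover, reversing all direct votes shows that $\mathbb P(Y=k)=\mathbb P(Y=2m-k)$. Equation (1) therefore becomes
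$$\mathrm{pm}(H)=\frac1c\left((-1)^m\,\mathcal M_z^{ld}(W_m,G)+2\sum_{k=m+1}^{2m}(-1)^k\,\mathcal M_z^{ld}(W_k,G)\right).\tag{2}$$
All these numbers are rationals of polynomial bit length. So $m+1$ evaluations of the measure give $\mathrm{pm}(H)$ in polynomial time. ∎

**Example 1.** Let $H=K_{2,2}$, under global uniformity. Each voter in $A$ has four equally likely actions, so $c=1/16$. The power of $z$ in $W_2$, $W_3$ and $W_4$ is $18/64$, $14/64$ and $9/64$, respectively. Equation (2) returns $16\cdot(18-28+18)/64=2$ perfect matchings.

Colley et al. [2023, Theorem 3] give a pseudo-polynomial algorithm for proxy voting, where the network contains *all* arcs from one side to the other. By Theorem 1, such an algorithm cannot exist for arbitrary bipartite networks unless $\mathrm{\#P}\subseteq\mathrm{FP}$.

## 4 Simple majority and other delegation probabilities

This section gives two variations on the reduction. Neither is needed for Theorem 1.

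### Simple majority

The instances of Colley et al. [2023] use the quota $1/2$, whereas we varied the quota. We can vary the number of isolated voters instead. With an odd number $n$ of unit-weight voters and no abstention, simple majority is given both by $q=\frac12$ and by the admissible quota $q=\frac12+\frac1{4n}$.

**Proposition 1.** *Suppose that $p(d)>0$ for all $d\ge1$. Then Theorem 1 remains true when the rule is required to be simple majority on an odd number of voters.*

*Proof.* Keep $G$ and $Y$ as above, and put $y_r=\mathbb P(Y=m+r)$, so that $y_{-r}=y_r$. For $0\le j\le m$, add $2j$ further isolated voters of weight $1$ to $G$. Under simple majority, $z$ is critical exactly when $m+j$ of the other voters are supporters. Its power is therefore
$$4^{-j}\sum_{r=-j}^{j}\binom{2j}{j-r}\,y_r .$$
For $j=0$, this is $y_0$. For $j\ge1$, it is $2\cdot4^{-j}y_j$ plus a known combination of $y_0,\dots,y_{j-1}$. We thus obtain $y_0,\dots,y_m$ in turn, and then $\mathrm{pm}(H)$ from Equation (1). ∎

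### Other delegation probabilities

Individual uniformity also allows $p$ to vanish at some positive out-degrees. We can avoid these out-degrees by routing delegations through voters of even weight, who do not affect parity.

**Theorem 2.** *Suppose that $p(d)>0$ for some $d\ge2$. Then computing the LD Penrose-Banzhaf measure of a voter in a WVG is #P-hard under Turing reductions, even when $G$ is acyclic and all weights lie in $\{1,2\}$.*

*Proof.* Fix such a $d$, and let $h\ge1$ be the least integer with $d^h\ge m$, so that $d^h\le dm$. Make each $a\in A$ the root of its own complete $d$-ary tree of depth $h$, directed away from $a$. Identify $d_a$ of its leaves with the $d_a$ neighbours of $a$ in $B$. Add an isolated voter $z$. The voters in $A\cup B\cup\{z\}$ get weight $1$, and all others get weight $2$. This network is acyclic and has $O(m^2)$ voters. Let $Y$ be the total weight of the supporters other than $z$.

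Condition on the actions of all voters outside $B$. Suppose that some $b\in B$ is reached by no delegation chain starting in $A$. Then $b$ and the voters whose chains lead to $b$ have odd total weight. Reversing the vote of $b$ changes the parity of $Y$, so $(-1)^Y$ has conditional mean $0$. Otherwise, the chains pair $A$ with $B$ along a perfect matching of $H$, and $Y$ is even.

A given perfect matching prescribes $m$ disjoint paths of $h$ arcs each, so it arises with probability $c=(p(d)/d)^{hm}>0$. Hence, Equation (1) holds with this $c$. The voters other than $z$ have even total weight $2m'=O(m^2)$, and Step 2 applies with $m'$ in place of $m$. ∎

The remaining functions $p$ are easy, as we prove in Appendix A.

**Proposition 2.** *If $p(d)=0$ for all $d\ge2$, then the LD Penrose-Banzhaf measure in a WVG can be computed in pseudo-polynomial time on every digraph.*

Consequently, unless $\mathrm{\#P}\subseteq\mathrm{FP}$, Theorem 2 covers every $p$ for which the measure is #P-hard with linearly bounded weights.

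## 5 Conclusion

We derived the hardness of the LD Penrose-Banzhaf measure from one identity, which links the parity of the number of supporters to the number of perfect matchings. When all voters who can delegate do so with positive probability, hardness already appears with equal weights, simple majority and delegation chains of length one.

The reduction needs very accurate values, since Equation (2) divides by a number that can be exponentially small. It is therefore consistent with the additive approximation by sampling of Colley et al. [2023], and it does not settle multiplicative approximation. Another direction is to find which incomplete bipartite networks still admit pseudo-polynomial algorithms.

## References

- S. Aaronson and T. Hance. Generalizing and derandomizing Gurvits's approximation algorithm for the permanent. arXiv:1212.0025, 2012.
- J. F. Banzhaf III. Weighted voting doesn't work: A mathematical analysis. *Rutgers Law Review*, 19:317–343, 1965.
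- W. Chen, Y. Yuan and L. Zhang. Scalable influence maximization in social networks under the linear threshold model. In *ICDM*, 2010.
- R. Colley, T. Delemazure and H. Gilbert. Measuring a priori voting power – taking delegations seriously. arXiv:2301.02462, 2023. Conference version: Measuring a priori voting power in liquid democracy. In *IJCAI*, pages 2607–2615, 2023. Theorem numbers refer to the arXiv version.
- V. Conitzer and T. Sandholm. Universal voting protocol tweaks to make manipulation hard. In *IJCAI*, 2003.
- D. G. Glynn. The permanent of a square matrix. *European Journal of Combinatorics*, 31(7):1887–1891, 2010.
- D. Grossi, A. Nitsche, G. Papasotiropoulos, O. Skibski, P. Skowron and T. Wąs. Power in liquid democracy: A network centrality approach. arXiv:2608.13188, 2026.
- A. Imber and B. Kimelfeld. Probabilistic inference of winners in elections by independent random voters. arXiv:2101.12524, 2021.
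- T. Matsui and Y. Matsui. A survey of algorithms for calculating power indices of weighted majority games. *Journal of the Operations Research Society of Japan*, 43(1):71–86, 2000.
- L. S. Penrose. The elementary statistics of majority voting. *Journal of the Royal Statistical Society*, 109(1):53–57, 1946.
- K. Prasad and J. S. Kelly. NP-completeness of some problems concerning voting games. *International Journal of Game Theory*, 19(1):1–9, 1990.
- H. J. Ryser. *Combinatorial Mathematics*. Mathematical Association of America, 1963.
- L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 8(2):189–201, 1979a.
- L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8(3):410–421, 1979b.
- Y. Zhang and D. Grossi. Power in liquid democracy. In *AAAI*, 2021.

## A Omitted Proof

*Proof of Proposition 2.* We use the standard method of generating functions. Deleting the arcs that leave voters of out-degree at least $2$ does not change the distribution of $D$. So we may assume that all out-degrees are at most $1$.

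The measure of $i$ is the difference between the probabilities of acceptance under $D_i^+$ and under $D_i^-$. In either case, each voter $v$ independently votes in favour, votes against or delegates, with known probabilities $\alpha_v^+$, $\alpha_v^-$ and $\beta_v$. The probability of acceptance is a sum of coefficients of the polynomial
$$\mathbb E\Big[x_+^{\,w(T^+)}\,x_-^{\,w(T^-)}\Big].$$
This polynomial is a product of one factor per weakly connected component of $G$, so it suffices to compute these factors.

First consider a component that is an in-tree with root $r$. Put $x_0=1$ and, working from the leaves towards the root, compute for $\sigma\in\{+,-,0\}$
$$F_v^\sigma=x_\sigma^{\,w(v)}\prod_{u:\,(u,v)\in E}\big(\alpha_u^+F_u^++\alpha_u^-F_u^-+\beta_uF_u^\sigma\big).$$
By induction, $F_v^\sigma$ is the generating polynomial of the subtree of $v$ when the final vote of $v$ is $\sigma$. The factor of the component is thus $\alpha_r^+F_r^++\alpha_r^-F_r^-$.

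Any other component has exactly one cycle $v_1,\dots,v_\ell$. We split into $\ell+1$ events: either $v_j$ is the first voter in this list who votes directly, for some $j$, or they all delegate. Conditional on any of these events that has positive probability, the voters remain independent, with known action probabilities.

- If $v_j$ is the first to vote directly, delete its outgoing arc and apply the formula for an in-tree rooted at $v_j$.
- If they all delegate, then $v_1$ abstains. Delete its outgoing arc and take $F^0_{v_1}$ in the resulting in-tree.

The factor of the component is the sum of these polynomials, weighted by the probabilities of the events.

The computation uses polynomially many operations on polynomials with at most $(w(V)+1)^2$ coefficients, each of polynomial bit length. It therefore runs in pseudo-polynomial time. ∎
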